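# A Short Proof of the Golub–Overton Bound for the Two-Stage Richardson Iteration

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Suppose that a real linear system

$$Ax=b \tag{0.1}$$

of order $n$ is to be solved by the second-order Richardson method, preconditioned through a splitting $A=M-N$. Every outer step calls for the solution of a system with matrix $M$. In a two-stage method this task is given to an inner iteration, which stops once its relative residual is at most $\delta$. For symmetric positive definite $A$ and $M$, Golub and Overton (1981, Theorem 1) proved that the suitably scaled outer errors satisfy

$$\|\hat e_k\|\le k\tilde\rho^{\,k-1}\|\hat e_1\|+(k-1)\tilde\rho^{\,k}\|\hat e_0\|, \tag{0.2}$$

with an explicit rate $\tilde\rho$ depending on $\delta$. They obtained the same bound for the symmetric/skew-symmetric splitting of a matrix with positive definite symmetric part. This note gives a simpler proof, with the same constants and no additional hypotheses.

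The original proof diagonalizes the error recurrence and solves it by variation of constants, with separate formulas for simple and double characteristic roots. An estimate of the kernel then bounds each error in terms of all its predecessors. This triangular system of inequalities is inverted by a Neumann series. Finally, the resulting majorant is identified as the solution of a second difference equation, which is solved and estimated in turn.

We keep Golub and Overton's diagonalization and their estimate of the perturbation in a single step, and derive both below. The rest of their argument is replaced by the observation that a weighted sum of two norms is multiplied by at most $\tilde\rho$ at each step. No solution formula, sum over past errors, comparison principle or distinction between types of roots is needed.

The tools are familiar. Factoring a second-order recurrence into two first-order ones is classical; see Popa (2005) for its use with uniformly bounded perturbations. For exact two-step methods with conjugate or equal characteristic roots, Merkulov and Oseledets (2023) build a Lyapunov function from the components of the vector called $d_k$ below. Weighting inequalities by an eigenvector of a non-negative matrix is a standard device of Perron–Frobenius theory, for which see Varga (1962). Our contribution is to combine these tools so that they give (0.2) without loss.

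See Golub and Varga (1961) for the exact method, Golub and Overton (1988) for the extension of the inexact analysis to the Chebyshev iteration, and Giladi, Golub and Keller (1998) for variable inner tolerances. As we recall them, the last two papers also argue by a majorizing difference equation, although we have not re-examined their full texts. In optimization the iteration is called the heavy ball method. Wang, Lin and Abernethy (2021) treat perturbations of it by summing over past steps, for parameters that exclude real characteristic roots. We know of no earlier proof of (0.2) that avoids such a sum.

Throughout, $\|\cdot\|$ is the Euclidean norm on $\mathbb C^n$ or the matrix norm it induces, and $0^0=1$.

## 1. Symmetric positive definite systems

In this section $A$ and $M$ are symmetric positive definite. The iteration is as follows.

**Method 1.** Fix $\alpha>0$, $\omega>0$, $0\le\delta<1$ and vectors $x_0,x_1$. For $k\ge1$, put $r_k=b-Ax_k$, take any $z_k$ such that

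$$Mz_k=r_k+q_k,\qquad \|q_k\|\le\delta\|r_k\|, \tag{1.1}$$

and set

$$x_{k+1}=x_{k-1}+\omega(\alpha z_k+x_k-x_{k-1}). \tag{1.2}$$

To define the quantities in (0.2), write

$$I-\alpha M^{-1/2}AM^{-1/2}=V\Sigma V^T, \tag{1.3}$$

with $V$ orthogonal and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Let

$$e_k=x-x_k,\qquad \hat e_k=V^TM^{1/2}e_k .$$

Let $\lambda_{1,j},\lambda_{2,j}\in\mathbb C$ be the roots, in either order and possibly equal, of

$$\lambda^2-\omega\sigma_j\lambda+(\omega-1)=0, \tag{1.4}$$

and put

$$\rho=\max_{i,j}|\lambda_{i,j}|,\qquad
\varepsilon=\delta\omega\alpha\,\|M^{-1/2}\|\,\|AM^{-1/2}\|,\qquad
\tilde\rho=\rho+\frac\varepsilon2+\Big(\rho\varepsilon+\frac{\varepsilon^2}4\Big)^{1/2}. \tag{1.5}$$

### 1.1 Convergence analysis

Substituting $z_k=M^{-1}(Ae_k+q_k)$ in (1.2) gives, for $k\ge1$,

$$e_{k+1}=\omega(I-\alpha M^{-1}A)e_k-(\omega-1)e_{k-1}-\omega\alpha M^{-1}q_k. \tag{1.6}$$

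After multiplication by $V^TM^{1/2}$ this reads

$$\hat e_{k+1}=\omega\Sigma\hat e_k-(\omega-1)\hat e_{k-1}+\hat p_k,\qquad \hat p_k=-\omega\alpha V^TM^{-1/2}q_k. \tag{1.7}$$

Since $r_k=AM^{-1/2}V\hat e_k$, the stopping rule (1.1) gives $\|\hat p_k\|\le\varepsilon\|\hat e_k\|$.

We now factor (1.7). The matrices $\Lambda_i=\operatorname{diag}(\lambda_{i,1},\dots,\lambda_{i,n})$, $i=1,2$, have norm at most $\rho$. By (1.4), their sum is $\omega\Sigma$ and their product is $(\omega-1)I$. In terms of

$$d_k=\hat e_k-\Lambda_1\hat e_{k-1},$$

equation (1.7) therefore says that $d_{k+1}=\Lambda_2d_k+\hat p_k$. Hence

$$\|\hat e_{k+1}\|\le\rho\|\hat e_k\|+\|d_{k+1}\|,\qquad
\|d_{k+1}\|\le\rho\|d_k\|+\varepsilon\|\hat e_k\|. \tag{1.8}$$

Write $\tilde\rho=\rho+\eta$. By (1.5), $\eta\ge\varepsilon$ and $(\eta-\varepsilon/2)^2=\rho\varepsilon+\varepsilon^2/4$, that is, $\eta^2=\varepsilon\tilde\rho$. Define

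$$\phi_k=\rho\|d_k\|+\eta\|\hat e_k\|.$$

Applying the two inequalities (1.8) in turn, we find

$$\phi_{k+1}\le\tilde\rho\|d_{k+1}\|+\eta\rho\|\hat e_k\|
\le\tilde\rho\rho\|d_k\|+(\eta^2+\eta\rho)\|\hat e_k\|=\tilde\rho\,\phi_k. \tag{1.9}$$

Because $\varepsilon\le\eta$, it follows that $\|d_{k+1}\|\le\phi_k\le\tilde\rho^{\,k-1}\phi_1$. Thus $\|\hat e_{k+1}\|\le\tilde\rho\|\hat e_k\|+\tilde\rho^{\,k-1}\phi_1$, and by induction

$$\|\hat e_{k+1}\|\le\tilde\rho^{\,k}\|\hat e_1\|+k\tilde\rho^{\,k-1}\phi_1,\qquad k\ge1. \tag{1.10}$$

Finally, $\|d_1\|\le\|\hat e_1\|+\rho\|\hat e_0\|$ gives

$$\phi_1\le\tilde\rho\|\hat e_1\|+\rho^2\|\hat e_0\|. \tag{1.11}$$

Inserting (1.11) in (1.10) and using $\rho\le\tilde\rho$ proves (0.2) for every index greater than one. At index one, (0.2) is an identity. The proof of the following theorem is thus complete.

**Theorem 1** (Golub and Overton). *Let $A$ and $M$ be symmetric positive definite, let $\alpha,\omega>0$ and $0\le\delta<1$, and define $\tilde\rho$ by (1.5). For any $x_0,x_1$ and any inner solutions satisfying (1.1), the errors of Method 1 obey*

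$$\|\hat e_k\|\le k\tilde\rho^{\,k-1}\|\hat e_1\|+(k-1)\tilde\rho^{\,k}\|\hat e_0\|,\qquad k=1,2,\dots$$

*In particular, $x_k\to x$ if $\tilde\rho<1$.* $\square$

The weights in $\phi_k$ have a simple origin. By (1.8), the column $(\|d_{k+1}\|,\|\hat e_{k+1}\|)^T$ is bounded entrywise by the preceding one multiplied by

$$\begin{pmatrix}\rho&\varepsilon\\ \rho&\rho+\varepsilon\end{pmatrix}.$$

The larger eigenvalue of this matrix is $\tilde\rho$, and (1.9) verifies the left eigenvector equation for the row $(\rho,\eta)$.

### 1.2 Sharpness at the optimal parameters

This subsection is not needed for Theorem 1. It shows that the shorter argument also yields the finer estimate that Golub and Overton reach along the way, and that this estimate can be attained.

Put $\nu=\rho+\varepsilon-\eta$. Then $\nu+\tilde\rho=2\rho+\varepsilon$ and $\nu\tilde\rho=\rho^2$, so $\nu\ge0$. Combining the two inequalities (1.8) gives $\|\hat e_{k+1}\|\le\nu\|\hat e_k\|+\phi_k$. By (1.9) and (1.11),

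$$\|\hat e_{k+1}\|\le\nu\|\hat e_k\|+\tilde\rho^{\,k}\|\hat e_1\|+\rho^2\tilde\rho^{\,k-1}\|\hat e_0\|. \tag{1.12}$$

Let $\theta_k=\sum_{i=0}^{k-1}\nu^i\tilde\rho^{\,k-1-i}$, so that $\theta_0=0$ and $\theta_{k+1}=\nu\theta_k+\tilde\rho^{\,k}$. Induction on (1.12) gives

$$\|\hat e_k\|\le\theta_k\|\hat e_1\|+\rho^2\theta_{k-1}\|\hat e_0\|,\qquad k\ge1. \tag{1.13}$$

This is the bound expressed by equations (1.18) and (1.19) of Golub and Overton (1981).

For a case of equality, take $M=I$ and any symmetric positive definite $A$, with extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$. Use the classical optimal parameters of the exact method,

$$\alpha=\frac2{\mu_{\max}+\mu_{\min}},\qquad
\omega=\frac2{1+\sqrt{1-\sigma^2}},\qquad\text{where }\ 
\sigma=\frac{\mu_{\max}-\mu_{\min}}{\mu_{\max}+\mu_{\min}}.$$

Then $|\sigma_j|\le\sigma$ and $\omega^2\sigma^2=4(\omega-1)$, so none of the quadratics (1.4) has positive discriminant. Hence $\rho=\sqrt{\omega-1}=\omega\sigma/2$, while $\varepsilon=\delta\omega\alpha\mu_{\max}$.

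Let $e_0$ and $e_1$ be positive multiples of a unit eigenvector $v$ for $\mu_{\max}$, and let $q_k=\delta r_k$. Since $(I-\alpha A)v=-\sigma v$, equation (1.6) gives $e_k=(-1)^{k-1}t_kv$, where

$$t_0=-\|\hat e_0\|,\qquad t_1=\|\hat e_1\|,\qquad t_{k+1}=(2\rho+\varepsilon)t_k-\rho^2t_{k-1}.$$

Consequently

$$t_{k+1}-\nu t_k=\tilde\rho\,(t_k-\nu t_{k-1})=\dots=\tilde\rho^{\,k}\big(\|\hat e_1\|+\nu\|\hat e_0\|\big).$$

It follows that $t_k=\|\hat e_k\|$ for $k\ge1$, and that (1.12) and (1.13) hold with equality. In particular $\|\hat e_k\|\ge\tilde\rho^{\,k-1}\|\hat e_1\|$. For these problems, the stopping rule (1.1) therefore guarantees no rate smaller than $\tilde\rho$.

## 2. Symmetric/skew-symmetric splittings

Now let $A$ be any real matrix whose symmetric part $M=\frac12(A+A^T)$ is positive definite. Then $A$ is nonsingular and $N=M-A$ is skew-symmetric. The matrix

$$I-\alpha M^{-1/2}AM^{-1/2}=(1-\alpha)I+\alpha M^{-1/2}NM^{-1/2}$$

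is a multiple of the identity plus a real skew-symmetric matrix, so it is normal. It can therefore be written as $V\Sigma V^H$, with $V$ unitary and $\Sigma$ complex diagonal.

The proof in Section 1.1 used the symmetry of $A$ only through (1.3), and it never required $V$ or $\Sigma$ to be real. As in Golub and Overton (1981), it is enough to read $V^H$ for $V^T$ throughout. Theorem 1 thus holds for this splitting for all $\alpha,\omega>0$ and $0\le\delta<1$, including the choice $\alpha=1$ made in their report.
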